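# Exact asymptotics of the extended Zermelo model for ranking by paired comparisons

Claude

*Autonomous unpublished manuscript*

In 2000, Conner and Grant extended Zermelo's ranking model to arbitrary nonnegative outcome matrices by adding ε to every off-diagonal entry. They proved that the strengths, their exponents and the resulting ordering have limits as ε ↓ 0, but their proofs give neither the limits nor a rate. We show that the vector of exponents is the average of the optimal integer layerings of the comparison graph. If there are k such layerings, the strengths are convergent power series in $\varepsilon^{1/k}$, and for n objects the largest possible k has order n/log n. We also give explicit error bounds and compute the exponents in polynomial time. For integer matrices, we compute the whole limiting ordering with polynomially many exact arithmetic operations. Finally, we determine the exponents for any nonnegative linear perturbation that makes the matrix irreducible; their denominator can then be exponentially large.

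## 1 Introduction

Consider $n\ge2$ objects that have been compared in pairs, and let $a_{ij}\ge0$ record how often $i$ was preferred to $j$. The *outcome matrix* $A=(a_{ij})$ has zero diagonal, and its entries need not be integers. Its graph $\Gamma(A)$ has a directed edge $(i,j)$ whenever $a_{ij}>0$. Zermelo's model [14], also known by the names of Bradley and Terry [3], assigns positive strengths $r_i$ to the objects by maximizing

$$P(r,\varepsilon):=\prod_{i\ne j}\left(\frac{r_i}{r_i+r_j}\right)^{a_{ij}+\varepsilon}\tag{1.1}$$

with $\varepsilon=0$. The function $-\log P$ is convex in the variables $\log r_i$. If $A$ is irreducible, that is, if $\Gamma(A)$ is strongly connected, then a maximizer exists and is unique up to scale [8, 14].

To rank the objects for every $A$, Conner and Grant [5] took $\varepsilon>0$ and let $\varepsilon\downarrow0$. Write $r(\varepsilon)$ for the maximizer with $\sum r_i^2=1$. Their three convergence theorems say that $r(\varepsilon)$ has a limit $r(0)$, that the ordering of the $r_i(\varepsilon)$ is eventually constant, and that each exponent $\log_\varepsilon r_i(\varepsilon)$ converges. The proofs rest on the local connectedness of semi-algebraic sets. To find the exponents, they proposed a heuristic in four steps, the last of which is a lexicographic optimization. They then assumed an expansion in the root of $\varepsilon$ suggested by those exponents and derived equations for its coefficients.

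The same authors later studied monotonicity and knockout tournaments [6]. Yan [13] perturbed only the pairs that were actually compared, and Glickman [9] treated fractional games and phantom players as statistical regularizers. (See [7] for a recent survey of the Bradley–Terry model.) We know of no work that proves a formula for the limits, or an explicit rate, for general $A$. Standard facts about semi-algebraic functions give an expansion in some root of $\varepsilon$, but identify neither the root nor the exponents.

Both can be read off from a discrete problem on $\Gamma(A)$.

**Definition** An edge is *internal* if its ends lie in the same strongly connected component (SCC), and *external* otherwise. Let

$$\mathscr P:=\{x\in\mathbf R^n: x_j=x_i\text{ for internal }(i,j),\ \ x_j\ge x_i+1\text{ for external }(i,j)\},$$

and let $\Phi(x):=\sum_{i<j}|x_i-x_j|$. A *layering* is an integer point of $\mathscr P$ whose smallest coordinate is 0. It is *optimal* if it minimizes $\Phi$ among layerings.

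**Theorem 1.1** *Let $A$ be any nonnegative outcome matrix, let $k$ be the number of its optimal layerings, and let $p$ be their average. There are functions $\rho_i$, real analytic near 0 and with $\rho_i(0)>0$, such that*

$$r_i(\varepsilon)=\varepsilon^{p_i}\rho_i(\varepsilon^{1/k})\tag{1.2}$$

*for all sufficiently small $\varepsilon>0$. The least common denominator of the $p_i$ is exactly $k$.*

The first three steps of the heuristic in [5] amount to minimizing $\Phi$ on $\mathscr P$. Theorem 1.1 justifies them, replaces the fourth step by an average, and establishes the assumed expansion. The leading order is also accurate on an explicit range of $\varepsilon$:

**Theorem 1.2** *Let $M$ and $m$ be the largest and smallest elements of $\{1\}\cup\{a_{ij}:a_{ij}>0\}$, and let $K=n^2M/m$. For $0<\varepsilon\le m/n^2$ and all $i,j$,*

$$K^{1-n}\le\frac{r_i(\varepsilon)/r_j(\varepsilon)}{\varepsilon^{p_i-p_j}}\le K^{n-1},\qquad |\log_\varepsilon r_i(\varepsilon)-p_i|\le\frac{n\log K}{\log(1/\varepsilon)}.\tag{1.3}$$

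*In particular, if $\varepsilon<K^{-k(n-1)}$ and $p_i<p_j$, then $r_i(\varepsilon)>r_j(\varepsilon)$.*

For 0–1 matrices, the constant $K$ in the first estimate cannot be lowered by more than a factor $e^2$ (see §4.3).

By (1.2), $\|r(\varepsilon)-r(0)\|=O(\varepsilon^{1/k})$, with a constant depending on $A$. The worst case of this rate is as follows:

**Theorem 1.3** *Every outcome matrix satisfies $(k+1)!\le2^n$, so $k\le(1+o(1))\,n/\log_2n$. Conversely, there is an absolute constant $c_0>0$ such that for every sufficiently large $n$ some 0–1 outcome matrix has $k\ge c_0n/\log n$, with $\|r(\varepsilon)-r(0)\|$ of exact order $\varepsilon^{1/k}$.*

We prove Theorems 1.1 and 1.2 in §2 and Theorem 1.3 in §3. In §4, we compute the exponents, the leading coefficients and, for integer matrices, the limiting ordering. In §5, we turn to other perturbations, including the sparse and phantom perturbations proposed in [5, §5].

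## 2 Proofs of convergence theorems

The set $\mathscr P$ is nonempty, since the SCCs can be numbered in topological order. Let $\mathscr F$ be the nonempty convex set on which the piecewise linear function $\Phi\ge0$ attains its minimum over $\mathscr P$. The main point is that, modulo constant vectors, $\mathscr F$ is a simplex with barycentre $p$.

Put $\pi_i:=kp_i$, which is an integer, and

$$D_i:=\sum_j\operatorname{sgn}(p_i-p_j).$$

An external edge $(i,j)$ is *tight* if $p_j=p_i+1$. The *clusters* are the sets $C_c:=\{i:\pi_i\equiv c\pmod k\}$, with $c$ read modulo $k$.

**Lemma 2.1** *The number $k$ is finite, $\min_ip_i=0$, and the following hold.*

1. *The clusters are the $k$ components of the undirected graph formed by the tight edges and the pairs with $p_i=p_j$.*
2. *For every $c$, $\sum_{i\in C_c}D_i=0$.*
3. *If $k\ge2$, then for every $c$ there are $i\in C_c$ and $j\in C_{c+1}$ with $\pi_j=\pi_i+1$.*
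4. *Suppose that $v$ is constant on each SCC but not on each cluster, and that $v_j\le v_i$ for every tight edge $(i,j)$. Then*
$$\sum_{i<j,\ p_i=p_j}|v_i-v_j|-\sum_iD_iv_i>0.\tag{2.1}$$

**Proof** Choose $q$ in the relative interior of $\mathscr F$. For now, define $D_i$, tight edges and the graph in part 1 using $q$ in place of $p$. Let $\kappa$ be the number of components of that graph.

The convex functions $|x_i-x_j|$ have constant sum on $\mathscr F$, so each is affine there. Because $q$ is relatively interior, every $x\in\mathscr F$ therefore satisfies

$$q_i\le q_j\ \Longrightarrow\ x_i\le x_j.\tag{2.2}$$

Likewise $x_j=x_i+1$ on every tight edge. Thus $x-q$ is constant on each component.

Any vector satisfying (2.2) has $\Phi(x)=\sum D_ix_i$. Translating one component of $q$ slightly, in either direction, preserves both (2.2) and membership of $\mathscr P$. Hence the $D_i$ sum to zero on each component.

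Since $D_i$ is a strictly increasing function of $q_i$, there is a real $\mu$ with $\operatorname{sgn}D_i=\operatorname{sgn}(q_i-\mu)$ for all $i$. Each component then has a $q$-value at most $\mu$ and a $q$-value at least $\mu$. Its values form an arithmetic progression with difference 1. It therefore has exactly one value $z$ in $[\mu,\mu+1)$, and if $z>\mu$ it also has the value $z-1$. Different components share no value. Number them so that

$$\mu\le z_0<z_1<\dots<z_{\kappa-1}<\mu+1,$$

and write $q_i=h_i+z_{c(i)}$, where $c(i)$ is the component of $i$ and $h_i\in\mathbf Z$. Every component has a member with $h_i=0$. If $\kappa\ge2$, the last one also has a member with $h_i=-1$.

We claim that $\mathscr F$ consists of the vectors

$$x_i=h_i+\zeta_{c(i)},\qquad \zeta_0\le\zeta_1\le\dots\le\zeta_{\kappa-1}\le\zeta_0+1.\tag{2.3}$$

Every $x\in\mathscr F$ has this form, by (2.2) applied to the members just mentioned. Conversely, let $x$ satisfy (2.3), and suppose that $q_j-q_i\ge b$ for an integer $b$. Then either $h_j-h_i\ge b+1$, or $h_j-h_i=b$ and $c(j)\ge c(i)$. In both cases $x_j-x_i\ge b$. Taking $b=0$ and $b=1$ shows that $x$ satisfies (2.2) and lies in $\mathscr P$. Consequently $\Phi(x)=\sum D_ih_i=\Phi(q)$, which proves the claim.

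Up to constants, the integer points in (2.3) are the $\kappa$ points with $\zeta=(0,\dots,0,1,\dots,1)$ and $\zeta_0=0$. They give all the optimal layerings. So $k=\kappa$ and

$$p_i=h_i+c(i)/k+\text{constant}.$$

Thus $p$ lies in $\mathscr F$ and has the same ordering, ties and tight edges as $q$. Parts 1–3 follow after a cyclic renumbering of the components. By (2.2), an object minimizing $q_i$ has coordinate 0 in every optimal layering, so $\min p_i=0$.

Finally, for $v$ as in part 4 and small $t>0$, the vector $p-tv$ lies in $\mathscr P\setminus\mathscr F$. The left side of (2.1) equals $(\Phi(p-tv)-\Phi(p))/t$, so it is positive. □

The next lemma applies the implicit function theorem on several scales at once.

**Lemma 2.2** *Let $\mathbf R^n=V_0\supseteq\dots\supseteq V_{d+1}$ be subspaces, and let $e_0<\dots<e_d$ be integers. For $0\le t\le d$, let $L_t(u,\delta)$ be analytic near $\mathbf R^n\times\{0\}$ and invariant under translation of $u$ by $V_{t+1}$. Suppose that, for every $u$, the function $v\mapsto L_t(u+v,0)$ on $V_t/V_{t+1}$ has positive definite Hessian and attains its minimum.*

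*Then there is a function $u(\delta)$, analytic near 0, that is a critical point of $\sum_t\delta^{e_t}L_t(\cdot,\delta)$ for small $\delta>0$. The point $u(0)$ is obtained by performing these minimizations in the order $t=0,\dots,d$.*

**Proof** Choose complements $U_t$ of $V_{t+1}$ in $V_t$, and seek $u=u^0+\dots+u^d$ with $u^t\in U_t$. If $s<t$, the derivative of $L_s$ along $U_t$ vanishes. For $\delta>0$, the critical point equations are therefore equivalent to

$$G_t(u,\delta):=\sum_{s\ge t}\delta^{e_s-e_t}\,\partial_{U_t}L_s(u,\delta)=0\qquad(0\le t\le d).\tag{2.4}$$

Now $G_t(u,0)=\partial_{U_t}L_t(u,0)$ depends only on $u^0,\dots,u^t$. The successive minimizations thus solve (2.4) at $\delta=0$. The Jacobian there is block triangular with positive definite diagonal blocks, so the analytic implicit function theorem applies. □

**Proof of Theorem 1.1** Put $\delta=\varepsilon^{1/k}$, substitute $r_i=\delta^{\pi_i}e^{u_i}$, and let

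$$\ell_{ij}:=\log(1+r_j/r_i)=\log(1+\delta^{\pi_j-\pi_i}e^{u_j-u_i}).$$

Then $-\log P=\sum_{i\ne j}(a_{ij}+\delta^k)\ell_{ij}$. Up to a term independent of $u$, we have $\ell_{ji}=\ell_{ij}+u_i-u_j$. Use this whenever $\pi_i<\pi_j$ and discard the terms independent of $u$. What remains is $L_0+\delta^kL_1+\delta^{k+1}L_2$, where

$$\begin{aligned}
L_0&=\sum_{(i,j)\text{ internal}}a_{ij}\ell_{ij},\\
L_1&=\delta^{-k}\sum_{(i,j)\text{ tight}}a_{ij}\ell_{ij}+\sum_{i\ne j,\ \pi_i=\pi_j}\ell_{ij}-\sum_iD_iu_i,\\
L_2&=\delta^{-k-1}\sum_{\pi_j-\pi_i>k}a_{ij}\ell_{ij}+2\delta^{-1}\sum_{\pi_j>\pi_i}\ell_{ij}.
\end{aligned}$$

All three extend analytically to $\delta=0$. Let $V_1$, $V_2$ and $V_3$ consist of the vectors that are constant on each SCC, on each cluster, and on all objects, respectively. By parts 1 and 2 of Lemma 2.1, $L_t$ is invariant under $V_{t+1}$. We check the remaining hypotheses of Lemma 2.2.

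The function $L_0$ is the sum of Zermelo's negative log-likelihoods for the SCCs, so it attains its minimum. Its Hessian form is a positive combination of the $(v_i-v_j)^2$ over internal edges, which vanishes only on $V_1$.

Next,

$$L_1(u,0)=\sum_{(i,j)\text{ tight}}a_{ij}e^{u_j-u_i}+\sum_{i\ne j,\ p_i=p_j}\log(1+e^{u_j-u_i})-\sum_iD_iu_i.\tag{2.5}$$

This is convex, and by Lemma 2.1(1) its Hessian form vanishes only on $V_2$. Consider a ray with direction $v\in V_1\setminus V_2$. If $v_j>v_i$ on some tight edge, (2.5) grows exponentially along the ray. Otherwise its limiting slope is the positive number (2.1). A finite convex function that tends to infinity along every ray attains its minimum, so (2.5) does so on each coset of $V_1$, modulo $V_2$.

Lastly, $L_2(u,0)=\sum_cW_c(u)$, where

$$W_c(u):=\sum_{i\in C_c}\Bigg(\sum_{\pi_j=\pi_i+k+1}a_{ij}e^{u_j-u_i}+2\sum_{\pi_j=\pi_i+1}e^{u_j-u_i}\Bigg).\tag{2.6}$$

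If $k=1$, then $V_2=V_3$ and there is nothing to check. If $k\ge2$, each $W_c$ is positive by Lemma 2.1(3). Adding $\log\lambda_c$ to $u$ on each $C_c$ multiplies $W_c$ by $\lambda_{c+1}/\lambda_c$. The Hessian is thus positive definite on $V_2/V_3$. By the arithmetic–geometric mean inequality, the minimum is attained when

$$\frac{\lambda_{c+1}}{\lambda_c}=\frac{(W_0W_1\cdots W_{k-1})^{1/k}}{W_c}.\tag{2.7}$$

Lemma 2.2 now gives an analytic critical point $u(\delta)$, which by convexity maximizes $P$. Hence (1.2) holds with

$$\rho_i(\delta)=e^{u_i(\delta)}\Big(\sum_j\delta^{2\pi_j}e^{2u_j(\delta)}\Big)^{-1/2}.$$

This is analytic and positive near 0 because $\min\pi_j=0$. The assertion about the denominator follows from Lemma 2.1(3). □

The next proof refines the argument across a cut used in [5, Lemma 2.1].

**Proof of Theorem 1.2** Let $u_i=\log(r_i(\varepsilon)/\varepsilon^{p_i})$ and $\sigma_{ij}=r_i/(r_i+r_j)$. Suppose that some nonempty proper set $S$ has $u_i-u_j>\log K$ for all $i\in S$ and $j\notin S$. Summing the likelihood equations over $S$ gives

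$$Z:=\sum_{i\in S,\ j\notin S}\big[a_{ji}\sigma_{ij}-a_{ij}\sigma_{ji}+\varepsilon(\sigma_{ij}-\sigma_{ji})\big]=0.$$

There are at most $n^2/4$ pairs in this sum, and each satisfies

$$\sigma_{ji}<r_j/r_i<\varepsilon^{p_j-p_i}/K.\tag{2.8}$$

We obtain a contradiction by showing that $Z>0$. Throughout, $i\in S$ and $j\notin S$.

*Case 1: $S$ splits an SCC.* Some internal edge $(j,i)$ enters $S$, and $a_{ji}\sigma_{ij}>m/2$ for this edge. Every $a_{ij}\sigma_{ji}$ is at most $M/K=m/n^2$. Hence $Z>m/2-(n^2/4)(2m/n^2)=0$.

In the remaining cases $S$ is a union of SCCs. Edges leaving $S$ are then external, so $a_{ij}\sigma_{ji}\le\varepsilon/n^2$.

*Case 2: a tight edge $(j,i)$ enters $S$.* For this edge, (2.8) gives

$$\sigma_{ij}>\frac{K\varepsilon}{1+K\varepsilon}\ge\frac{\min(K\varepsilon,1)}2\ge\frac{\varepsilon n^2}{2m}.$$

Hence $Z/\varepsilon>n^2/2-(n^2/4)(n^{-2}+1)>0$.

*Case 3: no tight edge enters $S$, and $S$ splits a cluster.* Apply (2.1) to the indicator of $S$. It shows that the pairs with $p_j\ge p_i$ outnumber the other pairs by at least one. The former have $\sigma_{ij}-\sigma_{ji}\ge1-2/n^2$, and the latter have $\sigma_{ij}-\sigma_{ji}\ge-1$. Hence $Z/\varepsilon\ge1-(n^2/4)(3/n^2)>0$.

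*Case 4: $S$ is a union of clusters.* Put $\delta=\varepsilon^{1/k}$. Edges leaving $S$ are not tight, so $a_{ij}\sigma_{ji}\le\varepsilon\delta/n^2$. By Lemma 2.1(2), we may subtract $\operatorname{sgn}(p_j-p_i)$ from each $\sigma_{ij}-\sigma_{ji}$ without changing $Z$. The result is $-2\sigma_{ji}\ge-2\delta/n^2$ if $p_j>p_i$, and $2\sigma_{ij}>0$ if $p_j<p_i$. There is a $c$ with $C_{c+1}\subseteq S$ and $C_c\cap S=\emptyset$. By Lemma 2.1(3), some pair therefore has $\pi_i=\pi_j+1$, and for this pair $2\sigma_{ij}\ge\delta$. Hence $Z/(\varepsilon\delta)\ge1-(n^2/4)(3/n^2)>0$.

So when the $u_i$ are sorted, consecutive values differ by at most $\log K$. This is the first estimate in (1.3). Comparing $i$ with an object having $p_j=0$ gives $r_i\le K^{n-1}\varepsilon^{p_i}$. Comparing it with an object having $r_j\ge n^{-1/2}$ gives $r_i\ge K^{-n}\varepsilon^{p_i}$. These yield the second estimate. The last assertion holds because distinct exponents differ by at least $1/k$. □

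## 3 Properties of the denominator

We first show how to build tournaments with a prescribed number of optimal layerings. Let $f(y):=y(n-y)$.

**Lemma 3.1** *Let $k,d$ be positive integers, and let $0<y_0<y_1<\dots<y_{kd-1}<n$ be integers such that $\sum_{t\equiv c\ (\mathrm{mod}\ k)}f(y_t)$ is independent of $c$. Then some 0–1 outcome matrix on $n$ objects has exactly $k$ optimal layerings and has an object with $p_i=1/k$.*

**Proof** Put $y_{-1}=0$ and $y_{kd}=n$. Divide the objects into groups numbered $t=0,\dots,kd$, of sizes $n_t=y_t-y_{t-1}$. Let $a_{ij}=1$ if $i\ne j$ are in the same group, or if $i$ is in group $t$ and $j$ is in group $t+k$. All other entries are 0. The groups are the SCCs.

The numbers $\Delta_t=y_{t-1}+y_t-n$ increase strictly, and $n_t\Delta_t=f(y_{t-1})-f(y_t)$. By hypothesis, these products sum to zero on each residue class modulo $k$. Hence the tails $T_t=\sum_{s\ge t,\ s\equiv t}n_s\Delta_s$ are positive for $t\ge k$. If $x\in\mathscr P$ has value $\xi_t$ on group $t$, then

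$$\Phi(x)\ge\sum_{s<t}n_sn_t(\xi_t-\xi_s)=\sum_tn_t\Delta_t\xi_t=\sum_{t\ge k}T_t(\xi_t-\xi_{t-k})\ge\sum_{t\ge k}T_t.$$

Equality holds exactly when $\xi$ is nondecreasing and $\xi_t=\xi_{t-k}+1$ for all $t\ge k$. The optimal layerings are therefore $\xi_t=\lfloor(t+c)/k\rfloor$ for $0\le c<k$. Their average is $t/k$. □

**Proof of Theorem 1.3** The *profile* of a cluster is the sequence that counts its members at each of its successive $p$-values. If two clusters had the same profile, the values of one would be a positive translate of those of the other. Since $D_i$ increases strictly with $p_i$, the two could not both satisfy Lemma 2.1(2). So the profiles are distinct.

There are $2^s-1$ nonempty sequences of positive integers with sum at most $s$. The size $s_l$ of the $l$th smallest cluster therefore satisfies $l+1\le2^{s_l}$. Multiplying over $l=1,\dots,k$ gives $(k+1)!\le2^n$.

For the converse, we construct $k$ interlacing integer vectors on which the sum of $f$ over the coordinates is the same. Let $n$ be large, choose $H=2^J$ with $n/16<H\le n/8$, and set

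$$k=\left\lfloor\frac{H^2}{1000Jn}\right\rfloor,$$

which has order $n/\log n$. Define $b_1<\dots<b_{3J}$ by taking $b_1=8k$ and all gaps equal to $8k$, except that

$$b_{3j+3}-b_{3j+2}=8k+2^j\qquad(0\le j<J).$$

Then $b_{3J}+8k\le H+32Jk\le n/4$. For $0\le c<k$, let $E(c)=\sum_lf(b_l+8c)$. Its increments are multiples of 8 and satisfy

$$12Jn\le E(c+1)-E(c)\le24Jn.\tag{3.1}$$

One more coordinate cancels most of the growth of $E$. Put $w_0=\lceil n/2\rceil$, and let $w_c$ be the largest of $w_0,w_0+4,w_0+8,\dots$ for which

$$\gamma_c:=E(c)-E(0)+f(w_c)-f(w_0)\ge0.$$

Since $f(w_0)-f(w)\ge(w-w_0)^2$ for $w\ge w_0$, we have $w_c-w_0\le\sqrt{24Jnk}\le H/6$. Therefore

$$0\le\gamma_c<f(w_c)-f(w_c+4)\le4H/3+20<2H.$$

Together with (3.1), this gives $w_{c+1}>w_c$. Also, $\gamma_c$ is a multiple of 4, so $\gamma_c/2+1$ is an odd integer in $[1,H-1]$. It can thus be written as $\sum_{j<J}\eta_{cj}2^j$ with every $\eta_{cj}=\pm1$.

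These signs cancel the remainder. Start from the vector $(b_1+8c,\dots,b_{3J}+8c,w_c)$. For each $j$, add $\eta_{cj}(1,-2,1)$ to coordinates $3j+1,3j+2,3j+3$. The $j$th addition changes the sum of $f$ by $-2\eta_{cj}2^j-6$. The final sum is

$$E(c)+f(w_c)-(\gamma_c+2)-6J=E(0)+f(w_0)-2-6J,$$

which does not depend on $c$.

Let $y_{c+k(l-1)}$ be the $l$th coordinate of the $c$th vector. Before the additions, the first $3Jk$ terms of this sequence increased by at least 8 at each step, and each has moved by at most 2. The last $k$ terms are the $w_c$. So the sequence increases strictly and lies in $(0,n)$, and Lemma 3.1 applies with $d=3J+1$. By (1.2), the object with $p_i=1/k$ makes $\|r(\varepsilon)-r(0)\|$ of exact order $\varepsilon^{1/k}$. □

## 4 Computational techniques

### 4.1 Exponents and leading coefficients

**Theorem 4.1** *The optimal layerings, and hence $k$ and $p$, can be computed from $\Gamma(A)$ in time polynomial in $n$.*

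**Proof** With auxiliary variables $t_{ij}\ge\pm(x_i-x_j)$, minimizing $\Phi$ on $\mathscr P$ is a linear program. Once its value is known, so is maximizing $\sum_j(x_j-x_i)$ on $\mathscr F$ for a given $i$. In the notation of (2.3), the maximizer is unique up to a constant: $\zeta_c-\zeta_{c(i)}$ is 0 for $c\le c(i)$ and 1 for $c>c(i)$. As $i$ varies, we obtain every optimal layering. Thus $n+1$ linear programs of polynomial size suffice, and each can be solved in polynomial time [10]. □

The proof of Theorem 1.1 shows that the leading coefficients $\rho_i(0)$ are proportional to the numbers $e^{u_i}$ found by the following steps. They correspond to the three sets of formal equations in [5, §4.3].

1. Fit Zermelo's original model within each SCC.
2. Rescale the SCCs so as to minimize the convex function (2.5). This is a separate problem in each cluster.
3. If $k\ge2$, rescale the clusters by the explicit formula (2.7).

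### 4.2 The limiting ordering

Objects with equal exponents and equal leading coefficients may be separated by a later term of (1.2), or may be tied for all small $\varepsilon$. To decide such cases, we combine Newton's method with an algebraic separation bound. This technique goes back to Tiwari [12]; see also [1]. In this subsection, $A$ has integer entries and $M$ is as in Theorem 1.2.

**Lemma 4.2** *There is an absolute constant $C$ with the following property. For every integer $b\ge n^{Cn}\log(2M)$, the ordering at $\varepsilon=2^{-b}$ is the limiting ordering. At this $\varepsilon$, each nonzero $|r_i/r_j-1|$ is at least $2^{-bn^{Cn}}$.*

**Proof** We use quantifier elimination in the following form [2, Theorem 14.16]. Let a subset of $\mathbf R$ be defined using $n$ existentially quantified real variables and polynomials of degree at most $d\ge2$, with integer coefficients of at most $\tau$ bits. Then it has a quantifier-free description whose polynomials have integer coefficients of at most $\tau d^{O(n)}$ bits. By Cauchy's bound on roots, each of its nonzero boundary points has modulus at least $2^{-\tau d^{O(n)}}$.

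With denominators cleared, the likelihood equations have degree at most $n$ in $(r,\varepsilon)$ and coefficients of $O(n+\log M)$ bits. Applying the bound to the sets $\{\varepsilon>0:r_i(\varepsilon)\le r_j(\varepsilon)\}$ proves the first assertion. For the second, fix $\varepsilon=2^{-b}$ and apply it to the one-point set $\{r_i/r_j-1\}$, with $\tau=O(b)$. □

**Theorem 4.3** *For an integer outcome matrix, the limiting ordering, including its ties, can be computed with a number of exact arithmetic operations and comparisons on rational numbers that is polynomial in $n$ and $\log(2M)$.*

**Proof** Call a quantity *moderate* if its size is at most $2^g$, where $g$ is a polynomial in $n$ and $\log(2M)$ that does not otherwise depend on $A$. First compute $k$ and $p$. An optimal layering omits no integer between 0 and its maximum, since a gap could be closed. Hence $p_i\le n-1$.

In the proof of Theorem 1.1, let the complements $U_0,U_1,U_2$ be spanned by the indicators of the following sets $S$, respectively:

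- all but one of the singletons in each SCC;
- all but one of the SCCs in each cluster;
- all but one of the clusters.

Write $e^{u_i}=\prod_{S\ni i}s_S$. Then (2.4) becomes a rational system $G(s,\delta)=0$ in $n-1$ unknowns. Each equation has $O(n^2)$ terms of the form

$$c\,\delta^a\qquad\text{or}\qquad\frac{c\,\delta^ae^{u_j}}{e^{u_i}+\delta^be^{u_j}},$$

with $|c|\le M+n$ and integers $0\le a,b\le n^2$.

Each $s_S$ equals some $e^{u_i-u_j}$. By Theorem 1.2, the solution $s(\delta)$ lies in $[1/R,R]^{n-1}$ for $0<\delta\le n^{-2}$, where $R=K^{n-1}$. On the larger box $[1/(2R),2R]^{n-1}$, with $0\le\delta\le1$, the first and second derivatives of $G$ are moderate.

At $\delta=0$, the Jacobian with respect to $\log s$ is block triangular. Its diagonal blocks are direct sums of Laplacians of connected weighted graphs, each with one row and the corresponding column removed. On the larger box, the weights have moderate reciprocals. By the matrix-tree theorem and Cramer's rule, the inverse Jacobian is moderate. By a Neumann series, this persists for $\delta$ up to the reciprocal of a moderate number.

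We can therefore fix a moderate integer $Q\ge2R+n^2$ that bounds the first and second derivatives of $G$, and also $(\partial_sG)^{-1}$, on the larger box for $0\le\delta\le1/Q$. For positive $\delta$ in this range, $\|s'(\delta)\|\le Q^2$, and a Newton step reduces an error $\eta\le Q^{-3}$ to at most $Q^2\eta^2$. After $t$ steps the error is at most $2^{-2^t}$.

To obtain a starting point, take $\delta_1=Q^{-6}$ and minimize $-\log P(\cdot,\delta_1^k)$ in the variables $\log(r_i/r_n)$. By Theorem 1.2, the minimizer lies in a cube of polynomial side. On that cube the function is convex, and the least eigenvalue of its Hessian has a moderate reciprocal. The ellipsoid method [10] thus finds $s(\delta_1)$ to within $Q^{-4}$ in polynomial time. The point found is within $Q^{-3}$ of $s(\delta)$ for every $0<\delta\le\delta_1$.

By polynomially many squarings, form $\delta_*=2^{-2^T}\le\delta_1$ with $2^T\ge n^{Cn}\log(2M)$. Apply Newton's method to $G(\cdot,\delta_*)$ from the point just found. Passing from $s$ to the ratios $r_i/r_j$ magnifies errors by at most $\delta_*^{-n^2}$ times a moderate factor. After polynomially many steps, every ratio is therefore known to within a quarter of the separation bound in Lemma 4.2. This decides every comparison, including equality. □

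**Remark** The rational numbers in the last stage can have exponentially many digits. Unlike Theorem 4.1, Theorem 4.3 does not give a polynomial bound on bit operations.

### 4.3 Two examples

Suppose that $i$ beats $i+1$ once for each $i<n$, and that there are no other comparisons. Then $k=1$ and $p_i=i-1$. Minimizing (2.5) gives $\rho_{i+1}(0)/\rho_i(0)=i(n-i)$. Hence

$$\lim_{\varepsilon\downarrow0}\frac{r_n/r_1}{\varepsilon^{n-1}}=((n-1)!)^2\ge(n^2/e^2)^{n-1}.$$

Here $K=n^2$, so this proves the sharpness claim made after Theorem 1.2.

For the tournament with 11 objects in [5, §4.2], the minimizers of $\Phi$ are found there to form a triangle. Its vertices give the optimal layerings

$$(0,1,1,2,2,2,2,2,3,3,4),\quad(0,1,1,1,1,2,2,2,2,3,4),\quad(0,1,2,2,2,2,3,3,3,3,4).$$

So $k=3$ and $3p=(0,3,4,5,5,6,7,7,8,9,12)$. Up to a constant, this confirms the vector obtained heuristically in [5]. The clusters are $\{1,2,6,10,11\}$, $\{3,7,8\}$ and $\{4,5,9\}$. Minimizing (2.5) shows that $\rho(0)$ is proportional to

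$$(1,\ 10,\ \alpha,\ \beta,\ \beta,\ 180,\ 3\alpha,\ 3\alpha,\ 3\beta,\ 3240,\ 32400)$$

for some $\alpha,\beta>0$. Then $W_0=19\alpha/15$, $W_1=8\beta/\alpha$ and $W_2=13680/\beta$. By (2.7), all three equal $138624^{1/3}$, which determines $\alpha$ and $\beta$.

## 5 Related models

Now replace $a_{ij}+\varepsilon$ in (1.1) by $a_{ij}+\varepsilon b_{ij}$, where $B=(b_{ij})$ is nonnegative with zero diagonal and $A+B$ is irreducible. This covers two variants proposed in [5, §5]. In the *sparse* perturbation [13], which requires $\Gamma(A)$ to be weakly connected, $b_{ij}$ is 1 if $a_{ij}+a_{ji}>0$ and 0 otherwise. In the *phantom* perturbation [9], $B$ joins every object in both directions to one new object.

Let $\mathscr F_B$ be the set of minimizers on $\mathscr P$ of

$$\Phi_B(x):=\sum_{i,j}b_{ij}\max(x_i-x_j,0).$$

By irreducibility, it is nonempty and compact modulo constants. Each external edge $(i,j)$ is a *link* with *margin* $x_j-x_i-1$. Each unordered pair with $b_{ij}+b_{ji}>0$ is a further link, with margin $|x_i-x_j|$.

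In place of the average we use a lexicographic rule, close to the fourth heuristic step in [5]. Rules of this kind describe limits of exponential penalties in linear programming [4]. The contraction of cycles in the proof is familiar from max-balancing [11].

**Theorem 5.1** *Let $A$ and $B$ be as above. Choose $p\in\mathscr F_B$, with $\min p_i=0$, whose list of margins in increasing order is lexicographically largest. Then $p$ is unique and rational, its least common denominator $k$ is at most $2^{n-1}$, and the normalized strengths for $A+\varepsilon B$ have the expansion (1.2).*

**Proof** Such a $p$ exists by compactness. Let $\mu_0=0$, and let $\mu_1<\dots<\mu_h$ be its distinct positive margins. Orient every link $(i,j)$ so that $p_i\le p_j$. Let $V_1$ be as in §2. For $0\le t\le h$, let $V_{t+2}$ consist of the vectors in $V_{t+1}$ that agree at the two ends of every link of margin $\mu_t$. By irreducibility, $V_{h+2}$ consists of the constants.

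A margin that vanishes at $p$ vanishes throughout $\mathscr F_B$, since otherwise a small move within $\mathscr F_B$ would reduce the number of zero margins. Hence $\mathscr F_B\subseteq p+V_2$. For $v\in V_2$ and small $|\tau|$, we have $p-\tau v\in\mathscr P$ and

$$\Phi_B(p-\tau v)=\Phi_B(p)+\tau\Lambda(v),\qquad\Lambda(v):=\sum_{p_i>p_j}b_{ij}(v_j-v_i).$$

So $\Lambda$ vanishes on $V_2$, and these points lie in $\mathscr F_B$.

We claim that, for $t\ge1$,

$$v\in V_{t+1}\setminus V_{t+2}\ \Longrightarrow\ v_j>v_i\text{ for some link }(i,j)\text{ of margin }\mu_t.\tag{5.1}$$

Otherwise, pass from $p$ to $p-\tau v$ for small $\tau>0$. The margins below $\mu_t$ are unchanged, and those above it stay above it. Of those equal to $\mu_t$, none falls and at least one rises. This contradicts the choice of $p$.

Call the maximal sets on which all vectors of $V_{t+1}$ are constant *blocks*. Every link of margin $\mu_t$ between distinct blocks lies on a directed cycle of blocks formed by such links. Indeed, if it did not, minus the indicator of the blocks reachable from its head would violate (5.1).

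For $t=1$, the differences $p_i-p_j$ within blocks are integers. Contract simple cycles of blocks one at a time, in order of increasing margin. Suppose that the differences within the current blocks lie in $\kappa^{-1}\mathbf Z$, and that the next cycle passes through $l$ blocks. Summing its margins gives $l\mu_t\in\kappa^{-1}\mathbf Z$. After the contraction, the differences within blocks therefore lie in $(l\kappa)^{-1}\mathbf Z$. The number of blocks has fallen by $l-1$, and $l\le2^{l-1}$. So $p$ is rational and $k\le2^{n-1}$.

Now substitute $r_i=\varepsilon^{p_i}e^{u_i}$ and $\delta=\varepsilon^{1/k}$, and group the terms as in §2. Up to terms independent of $u$, the negative log-likelihood is $L_0+\sum_{t=0}^h\varepsilon^{1+\mu_t}L_{t+1}$. Here $L_0$ is unchanged, $L_{t+1}$ collects the terms belonging to links of margin $\mu_t$, and $L_1$ also contains $\Lambda(u)$. Each $L_t$ is analytic at $\delta=0$ and invariant under $V_{t+1}$. Moreover,

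$$L_1(u,0)=\sum_{(i,j)\text{ tight}}a_{ij}e^{u_j-u_i}+\sum_{p_i=p_j}b_{ij}\log(1+e^{u_j-u_i})+\Lambda(u).$$

For $t\ge1$, $L_{t+1}(u,0)$ is a positive combination of the $e^{u_j-u_i}$ over the links of margin $\mu_t$. The Hessians are thus positive definite on the required quotients.

Along a ray with direction $v\in V_1\setminus V_2$, the function $L_1(\cdot,0)$ grows exponentially if $v_j>v_i$ on some tight edge. Otherwise $p-\tau v\in\mathscr P\setminus\mathscr F_B$ for small $\tau>0$, and the limiting slope is $(\Phi_B(p-\tau v)-\Phi_B(p))/\tau>0$. For the later functions, (5.1) gives growth along every ray in the corresponding quotient. All the minima are therefore attained, and Lemma 2.2 gives (1.2) as before. The expansion determines $p$, so $p$ is unique. □

Exponential denominators do occur, even for the sparse perturbation of a 0–1 matrix. Take $n=3T+3$ objects $\alpha_0,\dots,\alpha_{2T+2}$ and $\beta_1,\dots,\beta_T$, and write $\beta_0=\alpha_1$. Let the edges be

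$$\alpha_{l+1}\to\alpha_l\ \ (0\le l\le2T+1),\qquad\alpha_{2t+2}\to\beta_t\to\beta_{t-1}\ \ (1\le t\le T),\qquad\beta_t\to\alpha_0\ \ (1\le t<T).$$

This graph is acyclic, and on $\mathscr P$ the function $\Phi_B$ is the sum of $x_j-x_i$ over the edges. Each $\beta_t$ with $t\ge1$ has equal in-degree and out-degree, so its coordinate cancels. What remains is a positive combination of the gaps between consecutive $\alpha_l$.

Call $x_{\alpha_0}-x_i$ the *height* of $i$. Giving $\alpha_l$ height $l$ and $\beta_t$ height $2t+2^{-t}$ defines a point $x^*\in\mathscr P$. So $\mathscr F_B$ consists of the points of $\mathscr P$ at which each $\alpha_l$ has height $l$.

Suppose inductively that $p$ and $x^*$ give the same heights to $\beta_0,\dots,\beta_{t-1}$. Every margin not yet fixed is at least $1-2^{-t}$ at $x^*$, and so also at $p$, by lexicographic maximality. The margins of the two edges $\alpha_{2t+2}\to\beta_t\to\beta_{t-1}$ sum to $2-2^{1-t}$. Both therefore equal $1-2^{-t}$, and $\beta_t$ has the same height at $p$ as at $x^*$.

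It follows that $k=2^T=2^{n/3-1}$ for this example. Under the perturbation of Conner and Grant, Theorem 1.3 bounds the denominator for the same tournament, as for every other, by $(1+o(1))\,n/\log_2n$.
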